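# The Friedrichs angle of random optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The local speed of Douglas–Rachford splitting on a transport problem, and its best stepsize, are set by a spectral gap $\sin^2\theta_F$ of the support graph of the optimal plan. We determine this gap for random instances. Consider $n\times n$ problems with uniformly random marginals, i.i.d. log-concave costs, and any amount of quadratic regularization. If the plan has $2n-2+s$ nonzeros, then with high probability $\sin^2\theta_F=n^{-1}\min\{1,s/n\}^{3/2}$ up to logarithmic factors. Counting nonzeros therefore gives a near-optimal stepsize. Without regularization we also find the limit law, which is given by the spectral gap of the Brownian continuum random tree. The local phase then takes order $n^{5/2}$ iterations per digit, whatever the stepsize.

## 1. Introduction

Douglas–Rachford (DR) splitting solves large optimal transport (OT) problems with cheap parallel iterations and returns sparse plans [13, 16]. After it has found the support of the solution, its rate depends on the Friedrichs angle $\theta_F$ between two subspaces [4, 11]. Lindbäck and Johansson [12] expressed this angle through the support graph. They showed that, for quadratic regularization of strength $\alpha$, the best local stepsize is $\alpha^{-1}\sin2\theta_F$. They computed or bounded the angle for matchings, regular graphs and complete graphs, and based a heuristic on the approximation of $\sin^2\theta_F$ by the fraction of nonzeros.

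This leaves open the size of the angle for the graphs that OT actually produces, and whether it can be estimated without an eigenvalue computation. We answer both questions for random instances, over the whole range of regularization. The relevant statistic is the number of independent cycles in the support. The resulting stepsize is optimal up to logarithmic factors, whereas the density-based one can lose a factor of about $n^{3/4}$.

**Related work.** Lu and Yang [14] prove a worst-case local bound of order $(m+n)^{3/2}$ iterations per digit for restarted PDHG on OT. Xiong [20] gives high-probability bounds for that method on linear programs with sub-Gaussian constraint matrices and a planted solution. In OT the matrix is fixed, and the difficulty lies in understanding which support the optimization selects. We know of no earlier result that determines the spectral gap of this support on random instances.

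Conditioning on an optimal basis is a classical technique [8]. For random assignment, Bell and Frieze [5] relate the basis to a uniform spanning tree given the dual variables, and Mordant [17] obtains an exact dual density through the matrix-tree theorem. Dirichlet laws appear in Xu's study of random matching [21]. Our starting point is a computation of this kind.

Spanning trees of well-connected graphs converge to Aldous's continuum random tree [1, 2, 18]. Those theorems assume transitivity or comparable degrees, and our networks have neither, so we give a separate proof. The exponent $3/2$ is familiar from critical trees and near-critical random graphs [3, 6, 7].

## 2. Splitting methods and random OT

Let $\mathcal T(p,q)$ be the set of nonnegative $m\times n$ matrices with marginals $p$ and $q$. For $\alpha\ge0$ we consider

$$\underset{\gamma\in\mathcal T(p,q)}{\text{minimize}}\quad\langle C,\gamma\rangle+\tfrac\alpha2\|\gamma\|_F^2.\tag{1}$$

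Write $I=[m]$ for the sources, $J=[n]$ for the targets, $V=I\sqcup J$, and $N=m+n$. The support of the solution $\gamma^\star$ is a bipartite graph $G$ on $V$ with $d$ edges.

**Random model.** The vectors $p$ and $q$ are independent and uniform on their probability simplices. The costs $c_{ij}$ are independent of them and i.i.d. with a log-concave density, such as the uniform, exponential or Gaussian density. Both the density and $\alpha$ may depend on $n$. We assume $n/\kappa\le m\le\kappa n$ for a fixed $\kappa$.

Almost surely $\gamma^\star$ is unique, $G$ is connected, the dual solution $(u,v)$ is unique once $v_n=0$, and strict complementarity holds (Appendix B).

Throughout, $n$ is large and $L=\log n$. We write $A\lesssim B$ if $A\le L^{O(1)}B$ with an absolute exponent, and $A\approx B$ if $A\lesssim B\lesssim A$.

**Local rates.** Let $T_1$ be the space of matrices supported on $G$, and $T_2$ the space of matrices with zero marginals. Let $P_1,P_2$ be the orthogonal projections onto them, and $\theta_F$ their smallest nonzero principal angle ($\pi/2$ if there is none). By [12, Props. 1 and 2], after finitely many steps DR with stepsize $\rho$ multiplies its error by

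$$M=\mathrm{Id}-P_2+(1+\rho\alpha)^{-1}(2P_2-\mathrm{Id})P_1.$$

Let $\zeta$ be the spectral radius of $M$, and put $\operatorname{Iter}(\rho)=1/(1-\zeta)$. This measures the asymptotic number of iterations per digit, from generic starting points near the fixed point.

For an edge set $A$ and $g\in\mathbb R^V$, let $\mathcal E_A(g)=\sum_{ij\in A}(g_i-g_j)^2$. The following lemma puts the spectral analysis of [12] in the form we need. All proofs are in the appendices.

**Lemma 1** *If $G$ is connected, then*

$$\sin^2\theta_F=\min_{g\text{ nonconstant}}\ \mathcal E_G(g)/\mathcal E_{I\times J}(g).\tag{2}$$

*Suppose also that $\theta_F<\pi/2$, and let $\nu=\rho\alpha$. If $\nu=0$, then $\zeta=\cos\theta_F$. If $\nu>0$, then*

$$1-\zeta\le\min\{3\sin\theta_F,\ 6\sin^2\theta_F/\nu\}.$$

*If $0<\nu\le1$, then $1-\zeta\ge\frac14\min\{\nu,\ \sin^2\theta_F/\nu\}$.*

## 3. Graph characterization of the typical local rate

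Define

$$s=d-m-n+2,\qquad\vartheta=n^{-1/2}\min\{1,s/n\}^{3/4}.$$

Thus $s-1$ is the number of independent cycles in $G$. Our main result is the following.

**Theorem 2** *For every log-concave cost density and every $\alpha\ge0$, with probability $1-O(n^{-3/2})$,*

$$\sin\theta_F\approx\vartheta.$$

*The bounds are uniform in the density and in $\alpha$. For costs uniform on $[0,1]$, with the same probability,*

$$s\approx1+n\min\{\alpha,\sqrt\alpha,n\},\qquad\text{and hence}\qquad\sin^2\theta_F\approx n^{-1}\min\{1,\alpha+1/n\}^{3/2}.$$

**Stepsizes for quadratic OT.** The number $\vartheta$ is available as soon as the support has stabilized. We compare the stepsize it suggests with the candidate $\rho_h=2\alpha^{-1}\sqrt{r(1-r)}$, $r=d/(mn)$, from [12]. The heuristic there also caps this candidate at a default value, and we do not analyze the cap.

**Corollary 3** *Let $\alpha>0$. With probability $1-O(n^{-3/2})$, the stepsize $\hat\rho=\vartheta/\alpha$ satisfies*

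$$\operatorname{Iter}(\hat\rho)\approx\inf_{\rho>0}\operatorname{Iter}(\rho)\approx1/\vartheta.$$

*On the same event, if $d\le mn/2$, then $\operatorname{Iter}(\rho_h)\gtrsim\sqrt d/(n\vartheta^2)$.*

Up to logarithmic factors, the two regimes are as follows.

| Support | $\sin^2\theta_F$ | $\operatorname{Iter}(\hat\rho)$ | Lower bound on $\operatorname{Iter}(\rho_h)$ |
|---|---|---|---|
| $s\le n$ | $s^{3/2}/n^{5/2}$ | $n^{5/4}/s^{3/4}$ | $n^2/s^{3/2}$ |
| $s\ge n$, $d\le mn/2$ | $1/n$ | $\sqrt n$ | $\sqrt s$ |

**Unregularized OT.** For $\alpha=0$ we can remove the logarithms and find the limit law. Let $(\mathbb T,\mu)$ be the Brownian continuum random tree with its mass measure, normalized as in [1]. It is a compact real tree with the following property. The subtree spanned by $k\ge2$ independent $\mu$-points is binary, and for each labeled shape its $2k-3$ edge lengths have density

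$$\ell e^{-\ell^2/2},\qquad\ell=\text{total length}.\tag{3}$$

Define

$$\Lambda=\inf\Big\{\int_{\mathbb T}|\nabla g|^2\,d(\text{length}):\ \iint(g(x)-g(y))^2\mu(dx)\mu(dy)=1\Big\}.$$

This is half the Neumann spectral gap of $\mathbb T$, and $0<\Lambda<\infty$ almost surely.

**Theorem 4** *Let $\alpha=0$. There is a function $\sigma$ of the dual solution, of order $n^{-1/2}$ with probability tending to one, such that*

$$\frac{mn}{\sigma}\sin^2\theta_F\longrightarrow\Lambda\quad\text{in distribution}.$$

*Moreover:*

*i) For uniform or exponential costs, one may take $\sigma^2=\frac13(\frac1m+\frac1n)$.*

*ii) For Gaussian costs, one may take $\sigma^2=\frac12(\frac1m+\frac1n)$.*

*iii) The conclusion of ii) also holds for the smoothed costs $c_{ij}=c^0_{ij}+\eta\log\xi_{ij}$. Here $C^0\in[0,1]^{m\times n}$ is an arbitrary deterministic matrix, $\eta>0$ is fixed, and the $\xi_{ij}$ are independent standard exponentials.*

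For example, if $m=n$ and the costs are Gaussian, then $n^{-5/2}\operatorname{Iter}(\rho)\to2/\Lambda$ for every choice of $\rho$. By comparison, a plan supported on a perfect matching has $\sin^2\theta_F=1/n$ [12, Cor. 8]. The typical plan has fewer than twice as many nonzeros, yet its gap is smaller by a factor of order $n^{3/2}$.

## 4. Structure of the support graph

The proofs start from a description of $G$ given the dual solution. It is exact when $\alpha$ is slightly randomized. We remove this randomization in Appendix E.

Given conductances $w_{ij}=w_{ji}\ge0$ on $I\times J$, the *$w$-tree* is the random spanning tree $T$ with probability proportional to $\prod_{e\in T}w_e$. Set

$$W_x=\sum_yw_{xy},\qquad P(x,y)=\frac{w_{xy}}{W_x},\qquad D_y=\sum_xP(x,y),$$

$$\pi(x)=\frac{W_x}{\sum_zW_z},\qquad\omega(x,y)=\pi(x)P(x,y),\qquad\sigma^2=\sum_x\pi(x)^2.$$

**Proposition 5** *Let the costs be independent with bounded densities, not necessarily identical. Let $\alpha=aZ$, where $a\ge0$ and $Z\sim\mathrm{Gamma}(N-1)$ is independent of the data. With $\xi$ an independent standard exponential, put*

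$$H_{ij}(t)=-\log\mathbb P(c_{ij}+a\xi>t),\qquad X_{ij}=H_{ij}(u_i+v_j),\qquad w_{ij}=H_{ij}'(u_i+v_j).$$

*i) Given $(u,v)$, the graph $G$ has the law of $T\cup B$. Here $T$ is the $w$-tree, and the independent set of edges $B$ contains each $ij$ independently with probability $aw_{ij}$.*

*ii) The row and column sums of $X$ have the law of $Z(p,q)$.*

*iii) For every nondecreasing convex $\Phi:\mathbb R_+^V\to\mathbb R$, we have $\mathbb E\Phi(D)\le\mathbb E\Phi((N-1)(p,q))$.*

The degrees $W_x$ can differ by powers of $n$. The next definition lists the properties that we use in place of uniformity.

**Definition 6** *Let $K\ge1$ and $\epsilon=KL/n$. The conductances are* $K$-regular *if there is a set $U\subset V$, containing at least $n/K$ vertices of each side, such that:*

- *(R1) $P^2(x,y)\le\epsilon$ and $D_y\le n\epsilon$ for all $x,y$, and $P(x,y)\le\epsilon$ whenever $x\in U$.*
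- *(R2) $P^2(x,y)\ge1/(Kn)$ whenever $y\in U$ is on the same side as $x$.*
- *(R3) $\sigma^2\le K/n$ and $\min\pi\ge n^{-K}$.*

**Proposition 7** *In Proposition 5, let the costs be i.i.d. and log-concave. There is $K=K(\kappa)$ such that the following hold with probability $1-O(n^{-3})$.*

*i) The conductances $w$ are $K$-regular, and $\max X_{ij}=O(L^3/n)$.*

*ii) Some source $i$ has $aW_i=O(L^2)$.*

*iii) For costs uniform on $[0,1]$, $a\sum_{ij}w_{ij}\approx\min\{an^2,\sqrt a\,n^{3/2},n^2\}$.*

Regularity forces quadratic volume growth in the tree, at all locations and scales. We say that an event is *overwhelming* if it fails with probability $O(n^{-k})$ for every fixed $k$.

**Proposition 8** *Let $w$ be $K$-regular, with $K$ fixed. With overwhelming probability, the balls of the $w$-tree satisfy, for all $x\in V$ and integers $R$,*

$$|\mathrm{Ball}(x,R)|\le L^5R^2\quad(R\ge1),\qquad\pi(\mathrm{Ball}(x,4R))\ge\frac{R^2}{nL^7}\quad(2L^4\le R\le\sqrt n).$$

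This explains the exponent in Theorem 2. For $s\le n$, the extra edges join regions of about $n/s$ vertices into an expander. Each region has diameter about $\sqrt{n/s}$, and the relaxation time is the product of these two numbers.

## 5. Conclusions and future outlook

On random transport problems, the number of cycles in the optimal support determines the Friedrichs angle, the best local rate of DR over constant stepsizes, and a stepsize attaining it, all up to logarithmic factors. Without regularization the rate has a universal limit law.

Our results concern the local phase and do not bound the time needed to identify the support. They use uniformly random marginals and independent cost noise, and we have not optimized the logarithms or tested the stepsize numerically. Fixed marginals and noiseless geometric costs remain open, and the exponents there may be different.

## References

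[1] D. Aldous. The continuum random tree III. *Annals of Probability*, 21, 1993.

[2] E. Archer and M. Shalev. The GHP scaling limit of uniform spanning trees of dense graphs. arXiv:2301.00461, 2023.

[3] M. Barlow and T. Kumagai. Random walk on the incipient infinite cluster on trees. *Illinois Journal of Mathematics*, 50, 2006.

[4] H. Bauschke, J. Bello Cruz, T. Nghia, H. Phan, and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185, 2014.

[5] T. Bell and A. Frieze. Solving a random asymmetric TSP exactly in quasi-polynomial time w.h.p. arXiv:2308.02946, 2023.

[6] D. Croydon and B. Hambly. Self-similarity and spectral asymptotics for the continuum random tree. *Stochastic Processes and their Applications*, 118, 2008.

[7] J. Ding, E. Lubetzky, and Y. Peres. Mixing time of near-critical random graphs. *Annals of Probability*, 40, 2012.

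[8] M. Dyer, A. Frieze, and C. McDiarmid. On linear programs with random costs. *Mathematical Programming*, 35, 1986.

[9] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6, 2000.

[10] M. Krivelevich, D. Reichman, and W. Samotij. Smoothed analysis on connected graphs. *SIAM Journal on Discrete Mathematics*, 29, 2015.

[11] J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *Journal of Optimization Theory and Applications*, 172, 2017.

[12] J. Lindbäck and M. Johansson. Graph-theoretic perspectives on splitting methods for sparse optimal transport. *OPT2025: Workshop on Optimization for Machine Learning*, 2025.

[13] J. Lindbäck, Z. Wang, and M. Johansson. Bringing regularized optimal transport to lightspeed: a splitting method adapted for GPUs. *NeurIPS*, 2023.

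[14] H. Lu and J. Yang. PDOT: a practical primal-dual algorithm and a GPU-based solver for optimal transport. arXiv:2407.19689, 2024.

[15] R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

[16] V. Mai, J. Lindbäck, and M. Johansson. A fast and accurate splitting method for optimal transport: analysis and implementation. *ICLR*, 2022.

[17] G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

[18] Y. Peres and D. Revelle. Scaling limits of the uniform spanning tree and loop-erased random walk on finite graphs. arXiv:math/0410430, 2004.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

[20] Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.

[21] Y. Xu. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

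## Appendix A. Angles and rates—Proof of Lemma 1 and Corollary 3

The space $T_2^\perp$ consists of the matrices $(g_i-g_j)_{ij}$. Since $G$ is connected, $T_1^\perp\cap T_2^\perp=\{0\}$. The right side of (2) is therefore the smallest positive eigenvalue of $(\mathrm{Id}-P_2)P_1(\mathrm{Id}-P_2)$. This equals the smallest positive eigenvalue of $P_1(\mathrm{Id}-P_2)P_1$, which is $\sin^2\theta_F$.

On $T_1\cap T_2$, $T_1\cap T_2^\perp$ and $T_1^\perp\cap T_2$, the map $M$ acts as $1/(1+\nu)$, $\nu/(1+\nu)$ and $0$. The remaining space splits into invariant planes, one for each principal angle $\theta\in(0,\pi/2)$. Put $S=\sin\theta$. On such a plane, $M$ has trace $1+(1-2S^2)/(1+\nu)$ and determinant $(1-S^2)/(1+\nu)$, both nonnegative. Its eigenvalues are $1-z$, where

$$(1+\nu)z^2-(\nu+2S^2)z+S^2=0.$$

The discriminant is $\nu^2-\sin^22\theta$.

If the roots are real, both eigenvalues are nonnegative. From the sum and product of the roots, the smaller root lies between $S^2/(\nu+2S^2)$ and $\min\{S,2S^2/\nu\}$.

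Otherwise $\nu<2S$, and the eigenvalues satisfy $1-|\lambda|^2=(\nu+S^2)/(1+\nu)$. For $\nu=0$ this gives $|\lambda|=\cos\theta$. For $\nu>0$ it gives $1-|\lambda|\le3S\le6S^2/\nu$, and also $1-|\lambda|\ge\nu/4$ when $\nu\le1$.

Taking $\theta=\theta_F$ proves the upper bound, and minimizing over all eigenvalues proves the lower bound. For $\nu=0$ the statement refers to the unregularized problem, where $G$ is a tree and so $T_1\cap T_2=\{0\}$.

Corollary 3 follows from Theorem 2 by substituting $\nu=\vartheta$ and $\nu=\alpha\rho_h\ge\sqrt{2d/(mn)}$. ∎

## Appendix B. The law of the support—Proof of Proposition 5

**Genericity.** Almost surely no proper nonempty subset of $V$ has equal supply and demand, so every feasible plan has connected support. For $\alpha>0$ the solution is unique by strict convexity. For $\alpha=0$, almost surely no cycle has zero alternating cost. Every optimal plan is then supported on a spanning tree, and averaging two optimal plans shows uniqueness.

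A connected support, the costs on it and the marginals determine $t_{ij}=u_i+v_j$. Hence $t_{ij}\ne c_{ij}$ off the support almost surely, which is strict complementarity.

**Part i).** The matrix $x=Z\gamma^\star$ solves (1) with marginals $Z(p,q)$ and regularization $a$. Omit the last column marginal. The other $N-1$ marginals have density $b_0e^{-\text{total mass}}$ on their cone, where $b_0=\binom{N-2}{m-1}^{-1}$. Let $f_{ij}$ be the density of $c_{ij}$.

Suppose $a=0$. A spanning tree $T$ is the support exactly when the flow on $T$ is positive and the potentials defined by $t_{ij}=c_{ij}$ on $T$ satisfy $t_{ij}<c_{ij}$ off $T$. The linear maps from tree flows to marginals, and from potentials to tree costs, have determinant $\pm1$. So $(T,u,v,x)$ has density

$$b_0e^{-\sum_Tx_e}\prod_Tf_e(t_e)\prod_{e\notin T}\mathbb P(c_e>t_e)=b_0e^{-\sum_Tx_e}\,e^{-\sum X_{ij}}\prod_Tw_e.\tag{4}$$

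Suppose $a>0$, so that $x_{ij}=(t_{ij}-c_{ij})_+/a$. For fixed $C$, the map from potentials to marginals is piecewise affine. It is injective where $G$ is connected, and that region covers almost all marginals. By the matrix-tree theorem its Jacobian is $a^{1-N}\tau(G)$, where $\tau(G)$ counts spanning trees. Hence $(C,u,v)$ has density

$$b_0a^{1-N}\tau(G)\prod_{ij}f_{ij}(c_{ij})e^{-(t_{ij}-c_{ij})_+/a}.$$

The factor indexed by $ij$ integrates to $e^{-X_{ij}}$ over all $c_{ij}$, and to $aw_{ij}e^{-X_{ij}}$ over $c_{ij}<t_{ij}$. In particular $aH_{ij}'\le1$. Thus $(G,u,v)$ has density

$$b_0e^{-\sum X_{ij}}\sum_{T\subset G}\ \prod_Tw_e\prod_{G\setminus T}aw_e\prod_{e\notin G}(1-aw_e).$$

This proves i). In both cases $(u,v)$ has density $b_0\tau(w)e^{-\sum X_{ij}}$, where $\tau(w)=\sum_T\prod_Tw_e$.

**Part ii).** The map from $(u,v)$ to the marginals of $X$ is locally Lipschitz where $X$ is finite, and its Jacobian is $\tau(w)$ almost everywhere. If two points have the same image, then

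$$\sum_{ij}\big(H_{ij}(t_{ij})-H_{ij}(\tilde t_{ij})\big)(t_{ij}-\tilde t_{ij})=0.$$

Every term is nonnegative, so $t_{ij}=\tilde t_{ij}$ whenever $w_{ij}>0$. The map is therefore injective where $\tau(w)>0$. By the area formula, the marginals of $X$ have density $b_0e^{-\text{total mass}}$ on a subset of the cone. This density integrates to one, so the subset has full measure.

**Part iii).** The law of $(u,v,T)$ is the same as in the unregularized problem with costs $c_{ij}+a\xi_{ij}$. In that problem, (4) shows that $\gamma^\star$ is conditionally uniform on the simplex over the edges of $T$. So $(N-1)\mathbb E[(p,q)_y\mid u,v]=\mathbb E[\deg_Ty\mid u,v]$. Kirchhoff's formula [15] gives

$$\mathbb P(xy\in T\mid u,v)=w_{xy}R_{\mathrm{eff}}(x,y)\ge w_{xy}/W_x.$$

Thus $D\le(N-1)\mathbb E[(p,q)\mid u,v]$, and Jensen's inequality applies. ∎

## Appendix C. Regularity of the conductances—Proof of Proposition 7

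Let $f$ and $F$ be the density and distribution function of $c_{ij}+a\xi$. The functions $f$, $F$ and $1-F$ are log-concave. Hence $h=H'=f/(1-F)$ is nondecreasing and $f/F$ is nonincreasing. Relabel so that $u_1\ge\dots\ge u_m$ and $v_1\ge\dots\ge v_n$. Then $w_{ij}$ is nonincreasing in both indices.

Let $r_i$ and $r'_j$ be the row and column sums of $X$. A uniform point of a simplex is a normalized vector of independent exponentials. Standard tail bounds and Proposition 5 ii) give, with probability $1-O(n^{-3})$,

$$n^{-5}\le r_i,r_j'\le O(L),\qquad\sum X_{ij}\ge n/2,\qquad r_m=O(L/n).$$

With the same probability,

$$\|D\|_\infty=O(L),\qquad\|D\|_2=O(\sqrt n).$$

To see this, apply Proposition 5 iii) and Markov's inequality to $(\|D\|_\infty-K_0L)_+$ and $(\|D\|_2-K_0\sqrt n)_+$, with $K_0$ large. We work on these events.

**The largest entry.** Write $F_{ij}=F(t_{ij})=1-e^{-X_{ij}}$, so that $X_{ij}/(1+X_{ij})\le F_{ij}\le X_{ij}$. Log-concavity gives $F_{11}F_{ij}\le F_{1j}F_{i1}$. Summing over $i,j$ yields $F_{11}\cdot\Omega(n/L)\le r_1r_1'$. Hence $F_{11}$ and $X_{11}$ are $O(L^3/n)$. In particular, $f(t_{ij})\le w_{ij}\le2f(t_{ij})$.

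**A comparison inequality.** By log-concavity of $f$,

$$w_{ij}w_{i'j'}\le4w_{ij'}w_{i'j}\qquad(i\le i',\ j\le j').$$

Summing over $j\le k<j'$ gives $P(i,[k])\le4P(i',[k])$ for $i\le i'$, where $[k]$ denotes the first $k$ targets. So the average of $P(i,[k])$ over an initial segment of $I$ is at most four times its average over $I$. Every nonincreasing probability vector $\psi$ on $I$ is a mixture of uniform distributions on initial segments. Therefore

$$(\psi P)([k])\le\frac4m\sum_{j\le k}D_j,\qquad P(i,[k])\le\frac8m\sum_{j\le k}D_j\quad(i\le m/2).\tag{5}$$

The second bound comes from averaging over $i'>m/2$. Both bounds also hold with the sides exchanged.

**Conditions (R1) and (R2).** Let $U$ consist of the first $\lceil\delta n\rceil$ vertices of each side, for a small constant $\delta$. The rows of $P$ and $P^2$ are nonincreasing, so (5) with $k=1$ gives (R1).

For $k=\lceil\delta n\rceil$ and $i\le m/2$, Cauchy–Schwarz gives $P(i,[k])=O(\sqrt\delta)\le1/2$. By monotonicity, $P(i,j)\ge1/(2n)$ for all $j\le k$. Each target steps into $\{i\le m/2\}$ with probability at least $1/3$. This and the symmetric statement give (R2).

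**Condition (R3).** Apply (5) with $\psi=2\pi|_I$, so that $\psi P=2\pi|_J$. Abel summation against the nonincreasing vector $\pi|_J$ gives

$$\sum_J\pi(j)^2\le\frac2m\sum_J\pi(j)D_j.$$

By Cauchy–Schwarz and symmetry, $\sigma^2=O(1/n)$.

Every vertex has an edge $e$ with $X_e\ge n^{-5}/N$. Since $f/F$ is nonincreasing, $w_e\ge f(t_{11})F_e/F_{11}\ge w_{11}F_e$. As $w_{11}$ is the largest conductance, $\min\pi\ge n^{-9}$. This proves i).

**Part ii).** Assume $a>0$. The function $v\mapsto\sum_iH(u_i+v)$ is nondecreasing and $(m/a)$-Lipschitz. Hence $v_j-v_k\ge(a/m)(r'_j-r'_k)$ for $j<k$. Since $H$ is convex and nonnegative,

$$r_m\ge w_{mk}\sum_{j<k}(v_j-v_k)\ge\frac{aw_{mk}}m\sum_{j<k}(r_j'-r_k').$$

For independent exponentials in decreasing order, $\sum_{j<k}(\xi_{(j)}-\xi_{(k)})$ has law $\mathrm{Gamma}(k-1)$. So with overwhelming probability the last sum is $\Omega(k)$ for all $k\ge L^2$. For these $k$ we obtain $aw_{mk}=O(L/k)$. For the others we use $aw_{mk}\le1$. Summing gives $aW_m=O(L^2)$.

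**Part iii).** Define $t_*$ by $F(t_*)=1/n$. Use the monotonicity of $h$ and $f/F$ separately for $t_{ij}\le t_*$ and $t_{ij}>t_*$. Together with $F_{11}\lesssim1/n$, this gives

$$nF_{ij}f(t_*)\lesssim w_{ij}\lesssim f(t_*).$$

Thus $\sum w_{ij}\approx n^2f(t_*)$.

For uniform costs and $a>0$, we have $f(t)=e^{-(t-1)_+/a}-e^{-t/a}$ on $t>0$. For $t\le\max\{1,a\}$ this is within constant factors of $\min\{1,t/a,1/a\}$, and $F(t)$ is within constant factors of $tf(t)$. So $f(t_*)$ has order $\min\{1,(an)^{-1/2},1/a\}$, which proves iii). ∎

## Appendix D. Volume growth—Proof of Proposition 8

We first record some consequences of regularity. By (R1), $P^t(x,y)\le\epsilon$ for $t\ge2$, and $\pi\le\epsilon$. Also

$$\omega(x,y)^2\le\pi(x)\pi(y)P^2(x,x)\le\epsilon^3.\tag{6}$$

By (R2), $\pi\ge1/(2Kn)$ on $U$, and $P^2$ contracts total variation on each side by the factor $1-K^{-2}$. Hence the eigenvalues $\pm1$ of $P$ are simple, and all others satisfy $\lambda^2\le1-K^{-2}$. With (R3), we get

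$$P^t(x,y)=2\pi(y)\big(1+O(n^{-2})\big)\qquad\text{for }t\ge L^2\text{ of the appropriate parity}.\tag{7}$$

**Reduction to a random mapping.** Fix a root $o\in U$. Let each $x\ne o$ independently choose $\varphi(x)$ with law $P(x,\cdot)$. Conditioned on these arrows forming a tree directed toward $o$, that tree is the $w$-tree. By the matrix-tree theorem and the symmetry of the spectrum of $P$, the conditioning event has probability

$$\pi(o)\prod_{\lambda\ne1}(1-\lambda)=2\pi(o)\prod_{0<\lambda<1}(1-\lambda^2)\ge\pi(o)e^{-K^2\operatorname{tr}P^2}\ge n^{-O(1)}.$$

The last step uses $\operatorname{tr}P^2\le N\epsilon$. So events that are overwhelming for $\varphi$ are also overwhelming for the tree.

**Upper bound.** We may assume $R\le N$. Let $N_t(y)$ count the vertices whose orbit reaches $y$ in at most $t$ steps. Put $\Delta=N\epsilon$, which bounds every column sum of every power of $P$. Put $\beta=(3R\Delta)^{-2}$.

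Consider pairs $(S,A)$, where $S$ is a tree of height at most $t$ rooted at $y$, and $A$ is a subset of its vertices containing all childless ones. Let $g_t(y)$ be the sum over these pairs of

$$\beta^{|A|}\prod_{x\in S\setminus y}P(x,\operatorname{parent}x).$$

Expand $(1+\beta)^{N_t(y)}$ over subsets $A$, and let $S$ be the union of their orbits up to $y$. This gives $\mathbb E(1+\beta)^{N_t(y)}\le1+g_t(y)$. We have $g_0=\beta$. Decomposing at the root, and dropping the requirement that the subtrees be disjoint, gives

$$1+g_{t+1}(y)\le(1+\beta)\prod_x\big(1+P(x,y)g_t(x)\big)\le\exp\big(\beta+(P^\top g_t)(y)\big).$$

We claim that $g_t\le2\beta\sum_{l\le t}(P^\top)^l\mathbf 1$ for $t\le R$. If this holds for some $t<R$, then the exponent $z$ above is at most $3\beta R\Delta=\sqrt\beta$. Thus $e^z-1\le z+\beta$, and the claim follows for $t+1$.

In particular $g_R\le1$. By Markov's inequality, $N_R(y)\le L^2/\beta=O(L^4R^2)$ with overwhelming probability. In a rooted tree, $\mathrm{Ball}(x,R)$ lies within $2R$ generations below an ancestor of $x$. A union bound proves the first estimate.

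**Lower bound.** Fix $x$ and $R$, and put $R'=\lfloor R/L^4\rfloor$. Reveal $\Gamma=\{x,\varphi(x),\dots,\varphi^R(x)\}$. We consider only outcomes in which these vertices are defined and distinct. An orbit is a $P$-chain until it repeats or reaches $o$. By (R2), after discarding probability $e^{-\Omega(R)}$, we may assume $|\Gamma\cap U|=\Omega(R)$.

Run $k=\lceil nL^2/(RR')\rceil$ trials. In each trial, draw an independent vertex from $\pi$ and reveal its orbit for at most $R'$ steps. Stop if the orbit repeats or enters the set $V'$ of previously visited vertices, which includes $\Gamma$ and $o$. Call the trial successful if it stops in $\Gamma$. Throughout, $|V'|=O(nL^2/R)$.

Let $y\in\Gamma\cap U$ and $1\le t\le R'$. By reversibility, the conditional probability that a trial stops at $y$ at time $t$ is

$$\pi(y)\,\mathbb P_y(Y_1,\dots,Y_t\text{ are distinct and outside }V')\ge\pi(y)\big(1-R'(|V'|+R')\epsilon\big)\ge\frac{\pi(y)}2.$$

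Here $Y$ is a $P$-chain, and the last condition in (R1) controls its first step. Summing over $y$ and $t$, each trial succeeds with conditional probability $\Omega(RR'/n)$. So all trials fail with probability $e^{-\Omega(L^2)}$.

Let $A$ be the set of vertices whose orbit reaches $\Gamma$ within $R'$ steps. Given $\varphi$, if $\pi(A)\le1/(2k)$, then all trials fail with probability at least $1/2$. Hence this inequality has probability $e^{-\Omega(L^2)}$.

In the tree we have $A\subset\mathrm{Ball}(x,2R)$. So, with overwhelming probability, every $x$ of depth at least $R$ satisfies

$$\pi(\mathrm{Ball}(x,2R))\ge\frac1{2k}\ge\frac{R^2}{nL^7}.$$

If $x$ has smaller depth, then either it is within $2R$ of a vertex of depth $R$, or $\mathrm{Ball}(x,2R)=V$. This proves the second estimate. ∎

## Appendix E. The spectral gap—Proof of Theorem 2

First let $\alpha=aZ$. Condition on potentials satisfying Proposition 7 and on a tree satisfying Proposition 8, and write $G=T\cup B$. All distances are measured in $T$.

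Put $b=a\sum w_{ij}$, so that $ij\in B$ with probability $2b\,\omega(i,j)$. By (6), the mean of $s-1=|B\setminus T|$ lies in $[b/2,b]$. Chernoff's bound gives $s\approx1+b$ with overwhelming probability.

**Lower bound on the angle.** For every constant $c$, we have $\mathcal E_{I\times J}(g)\le2N\sum_x(g_x-c)^2$. By (2), it suffices to prove

$$\min_c\sum_x(g_x-c)^2\lesssim\max\Big\{1,\frac n{1+b}\Big\}^{3/2}\mathcal E_G(g).\tag{8}$$

Every ball of radius $4\lfloor\sqrt n\rfloor$ has mass $\gtrsim1$. Packing such balls along a path gives $\operatorname{diam}T\lesssim\sqrt n$. Since $(g_x-g_y)^2\le\operatorname{diam}(T)\,\mathcal E_T(g)$, this proves (8) when $b\le L^{12}$.

Now let $b>L^{12}$. By independently deleting edges of $B$, we may assume $b\le n$. As in [10], we divide the tree into connected cells and let the random edges join them.

Put $R=\lceil L^5\sqrt{n/b}\rceil$, and take a maximal set of centers at mutual distances greater than $8R$. Assign each vertex to its nearest center, breaking ties by a fixed order. Each cell $A$ is connected, contains the ball of radius $4R$ about its center, and lies in the ball of radius $8R$. Proposition 8 gives

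$$\pi(A)\ge L^3/b,\qquad|A|\lesssim n/b.$$

The expected number of endpoints of $B$ in $A$ is $2b\pi(A)\le2b\epsilon|A|\lesssim1$. So with overwhelming probability every cell contains $\lesssim1$ endpoints, counted with multiplicity.

If $\hat g$ is constant on cells, then

$$\mathbb E\,\mathcal E_B(\hat g)=2b\langle\hat g,(\mathrm{Id}-P)\hat g\rangle_\pi\ge\frac b{K^2}\operatorname{Var}_\pi\hat g,\qquad(\hat g_i-\hat g_j)^2\le\frac{2b}{L^3}\operatorname{Var}_\pi\hat g.$$

We use the matrix Chernoff bound [19] in the following form. Suppose independent positive semidefinite matrices of dimension at most $N$ have norms at most $\delta$, and their means sum to the identity. Then their sum dominates half the identity, except with probability $Ne^{-1/(8\delta)}$.

Apply this to the cellwise constant functions modulo constants, with $\delta=2K^2/L^3$. With overwhelming probability,

$$\mathcal E_B(\hat g)\ge\frac b{2K^2}\operatorname{Var}_\pi\hat g\qquad\text{for all such }\hat g.$$

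Given any $g$, let $\hat g$ take on each cell the value of $g$ at its center. For $x\in A$, Cauchy–Schwarz gives $(g_x-\hat g_x)^2\le8R\,\mathcal E_{T[A]}(g)$. Summing over vertices, and separately over endpoints of $B$, yields

$$\sum_x(g_x-\hat g_x)^2\lesssim\frac nbR\,\mathcal E_G(g),\qquad\mathcal E_B(\hat g)\lesssim R\,\mathcal E_G(g).$$

Since $|A|/\pi(A)\lesssim n$, we also have

$$\sum_x(\hat g_x-\pi\hat g)^2\lesssim n\operatorname{Var}_\pi\hat g\lesssim\frac nbR\,\mathcal E_G(g).$$

These estimates prove (8).

**Upper bound on the angle.** Now put $R=\lfloor L^{-3}\sqrt{n/s}\rfloor$. If $R<L^5$, then $\vartheta^2\approx1/n$. The source from Proposition 7 ii) has degree $\lesssim1$ in $T$ and, with overwhelming probability, in $B$. Its indicator function in (2) gives $\sin^2\theta_F\lesssim1/n$.

Suppose $R\ge L^5$. We count long branches to construct a test function, a standard device for critical trees [3]. The balls of radius $7R$ about the endpoints of $B\setminus T$ cover $O(n/L)$ vertices. Choose $x$ outside them, and root the tree at $x$.

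Call a vertex at depth $2R$ *deep* if it has a descendant at depth $7R$. Pick one such descendant for each deep vertex. The balls of radius $4R$ about these descendants are disjoint and lie in $\mathrm{Ball}(x,11R)$. Each has $\gtrsim R^2$ vertices, because $\pi\le\epsilon$. So there are $\lesssim1$ deep vertices.

Let $S$ consist of $x$ and the paths from $x$ to the deep vertices. On $S$, let $g$ equal $1$ up to depth $R$ and decrease linearly to $0$ at depth $2R$. Extend $g$ so that it is constant along the branches attached to $S$.

Then $g=0$ at depths $7R$ and beyond, so the edges of $B\setminus T$ contribute no energy. Hence $\mathcal E_G(g)\lesssim1/R$. Moreover, $g=1$ on $\mathrm{Ball}(x,R)$, which has $\gtrsim R^2$ vertices, and $g=0$ on at least half of each side. Thus $\mathcal E_{I\times J}(g)\gtrsim nR^2$, and

$$\sin^2\theta_F\lesssim\frac1{nR^3}\approx\vartheta^2.$$

**Deterministic regularization.** For $\alpha=0$ we are done. Fix $\alpha>0$ and take $a=\alpha/(N-1)$. Let $\mathcal B$ be the set of graphs that violate the conclusions of the theorem for this $\alpha$, with sufficiently large logarithmic factors. Let $Q(\alpha')$ be the probability that $G\in\mathcal B$ at regularization $\alpha'$. The preceding argument, with Proposition 7 iii) for uniform costs, shows that $\mathbb EQ(aZ)=O(n^{-3})$.

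Adding a constant to all costs does not change the solution, so we may put the mode of their density at zero. For $1\le\lambda\le1+1/(mn)$, unimodality shows that the density of $\lambda C$ is at least $\lambda^{-mn}\ge1/e$ times that of $C$. The data $(\lambda C,\alpha)$ and $(C,\alpha/\lambda)$ have the same solution. Hence $Q(\alpha/\lambda)\ge Q(\alpha)/e$.

The variable $\lambda=(N-1)/Z$ lies in this interval with probability $\Omega(n^{-3/2})$. Therefore $Q(\alpha)=O(n^{-3/2})$. ∎

## Appendix F. The limit law—Proof of Theorem 4

We first prove the limit for the $w$-tree along any sequence of $K$-regular networks, with $\sigma^2=\sum\pi(x)^2$. Note that $1/N\le\sigma^2\le K/n$. Propositions 5 and 7 then give the first assertion of the theorem.

**Step 1: a lower bound for subtrees.** Write $\omega(\partial A)=\sum_{x\in A,\,y\notin A}\omega(x,y)$. We claim that every tree $S$ in the network satisfies

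$$\mathbb P(S\subset T)\ge\omega(\partial S)\,\frac{\prod_{e\in S}\omega(e)}{\prod_{x\in S}\pi(x)}.\tag{9}$$

This is trivial if $S$ spans $V$. Otherwise, grow $S$ one vertex at a time. Suppose the part on $A$ is present, and the next edge $e$ joins $A$ to $x$. By Kirchhoff's formula in the contracted network, $e$ is present with conditional probability $\omega(e)/\mathcal C$. Here $\mathcal C$ is the effective conductance between $x$ and $A$ for the weights $\omega$.

Put $z=\omega(x,A)$. In the Dirichlet principle, use the function equal to $1$ at $x$, to $0$ on $A$, and to the best constant elsewhere. This gives

$$\mathcal C\le\frac{\pi(x)\,\omega(\partial A)-z^2}{\pi(x)+\omega(\partial A)-2z}\le\frac{\pi(x)\,\omega(\partial A)}{\omega(\partial(A\cup\{x\}))}.$$

The product of the resulting bounds telescopes to (9).

**Step 2: a measure on embeddings.** Sample $k\ge2$ independent vertices, each uniformly from a prescribed side. Fix a labeled binary shape with $k$ leaves, and assign sides to its branch points. Replace its edges by segments of integer lengths $\ell_e$, with parities matching the sides and with $\sigma\ell_e\in[\delta,1/\delta]$. Call the resulting tree $S$, and put $\ell=\sum\ell_e$. The estimates below are uniform for fixed $k$ and $\delta$.

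Let $\mu_0$ equal $1/m$ on $I$ and $1/n$ on $J$. For a side-preserving map $z:S\to V$, define

$$\mathcal M(z)=\prod_{\text{leaves }y}\mu_0(z_y)\ \frac{\prod_{yy'\in S}\omega(z_y,z_{y'})}{\prod_{y\in S}\pi(z_y)}.$$

By (9), the probability that the samples span a copy of $S$ is at least

$$\sum_{z\text{ injective}}\mathcal M(z)\,\omega(\partial z(S)).\tag{10}$$

Sum over the interior of a subpath of a segment, with $t\ge L^2$ edges and endpoint values $x,x'$. By (7), this produces the factor $\pi(x)P^t(x,x')=2\pi(x)\pi(x')(1+O(n^{-2}))$. Hence the total mass of $\mathcal M$ is

$$(1+o(1))\,2^{2k-3}\prod_{\text{branch points }y}\ \sum_{x\in\operatorname{side}(y)}\pi(x)^2.\tag{11}$$

Let $\mathbb Q$ be $\mathcal M$ normalized to a probability measure. Delete the interiors of $O(\sqrt n)$ edge-disjoint subpaths as above, at least one in each segment. By the same calculation, the joint law of the remaining pieces is within a factor $1+o(1)$ of a product law. Under this product law:

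- A piece containing a leaf is a $P$-chain started from $\mu_0$ at that leaf.
- A piece containing a branch point consists of $P$-chains running outward from it. The initial law is proportional to $\pi^2$ on its side, and so is at most $O(L)\pi$.
- Any other piece is a stationary $P$-chain with the prescribed sides.

By (R1), every one-vertex marginal is therefore $\lesssim1/n$. Two vertices at distance at least $3L^2$ can be placed in different pieces, so their joint probabilities are $\lesssim n^{-2}$.

Closer vertices can be placed in one piece. Adjacent vertices lie on different sides and cannot collide. For the others we use $P^t\le\epsilon$ for $t\ge2$, after comparison with the stationary law if the piece contains a branch point. In all cases,

$$\mathbb Q(z_y=z_{y'})\lesssim1/n\qquad(y\ne y').\tag{12}$$

Using (6) for the close pairs and $\sum_{x,x'}\omega(x,x')=1$ for the distant ones, we also get

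$$\mathbb E_{\mathbb Q}\sum_{y,y'}\omega(z_y,z_{y'})\lesssim\ell\epsilon^{3/2}+\ell^2/n^2\lesssim1/n.\tag{13}$$

**Step 3: injectivity.** Pack each segment with blocks of $k_0=2\lfloor n^{1/3}\rfloor$ consecutive vertices. Separate them from each other and from the ends by at least $L^2$ edges, leaving $O(n^{1/3})$ vertices outside the blocks. By (12), the probability of a collision that involves one of these vertices, or that occurs within a block, is $o(1)$.

Up to an error $o(1)$, the blocks are independent stationary chains. For one block, $\sum\pi(z_y)$ has mean $k_0\sigma^2$, and the number of visits to $U$ has mean at least $k_0/K^2$. Correlations decay geometrically, so the two variances are $O(k_0\epsilon^2)$ and $O(k_0)$.

Call a block *good* if the first quantity is within a factor $1\pm1/L$ of its mean and the second is at least $k_0/(2K^2)$. By Chebyshev's inequality, a block is bad with probability $\lesssim1/k_0$. These probabilities sum to $o(1)$ over the $O(n^{1/6})$ blocks.

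Given $l$ good blocks, the next block meets them with probability at most $lk_0^2\sigma^2(1+1/L)$, by a union bound. This is $o(1)$ uniformly in $l\le\ell/k_0$. Multiplying the conditional probabilities, all blocks are good and disjoint with probability at least $e^{-\sigma^2\ell^2/2}-o(1)$.

Combining this with (13), with $\mathbb Q$-probability at least $e^{-\sigma^2\ell^2/2}-o(1)$,

$$z\text{ is injective},\qquad\omega(\partial z(S))\ge(1-o(1))\sigma^2\ell,\qquad|z(S)\cap U|\ge\frac{\ell}{3K^2}.\tag{14}$$

**Step 4: convergence of distances.** By (14), the sum (10) is at least $(1-o(1))\sigma^2\ell e^{-\sigma^2\ell^2/2}$ times (11). Each assignment of sides to the branch points restricts $(\ell_e)$ to one coset of $(2\mathbb Z)^{2k-3}$. Summed over these assignments, the products in (11) give $\sigma^{2k-4}$.

The lower bounds are therefore Riemann sums for the density (3) in the variables $\sigma\ell_e$. That density has total mass one over all shapes. Letting $\delta\downarrow0$ and using the portmanteau theorem, the distances between the samples, multiplied by $\sigma$, converge jointly to those between $k$ random points of $\mathbb T$.

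We also need a moment bound. Take $k=2$, and let $\Gamma$ be the path between the two samples. Our lower bound used only embeddings satisfying (14). So with probability tending to one, as first $n\to\infty$ and then $\delta\downarrow0$, the path $\Gamma$ has length $O(\sqrt n/\delta)$ and contains $\Omega(\delta\sqrt n)$ vertices of $U$.

Given $\Gamma$, Wilson's algorithm [15] shows that $\operatorname{dist}(x,\Gamma)$ is stochastically dominated by the time a $P$-chain from $x$ takes to hit $\Gamma$. By (R2), this time has second moment $O(n/\delta^2)$. Hence

$$\frac{\sigma^2}{mn}\sum_{ij}\operatorname{dist}(i,j)^2\quad\text{is tight}.\tag{15}$$

**Step 5: convergence of the gap.** Orient the edges of $T$, and let $\chi_{ij}$ be the signed indicator of the path from $i$ to $j$. On a tree every edge vector is a gradient, so (2) becomes

$$\frac1{mn\sin^2\theta_F}=\|A\|,\qquad A=\frac1{mn}\sum_{ij}\chi_{ij}\chi_{ij}^\top.$$

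We approximate $A$ by sampling, in the spirit of [9]. Let $A_l$ be the average of $\chi_{ij}\chi_{ij}^\top$ over $l$ independent uniform pairs. Then

$$\mathbb E\big[\|A_l-A\|_F^2\mid T\big]\le\frac1{l\,mn}\sum_{ij}\operatorname{dist}(i,j)^2.\tag{16}$$

The norm of $A_l$ is $1/l$ times the top eigenvalue of the Gram matrix of the sampled vectors. The entries of that matrix are

$$\langle\chi_{ij},\chi_{i'j'}\rangle=\tfrac12\big(\operatorname{dist}(i,j')+\operatorname{dist}(j,i')-\operatorname{dist}(i,i')-\operatorname{dist}(j,j')\big).$$

By Step 4, $\sigma\|A_l\|$ converges in distribution to the corresponding quantity on $\mathbb T$.

On $\mathbb T$, the operator $\iint\chi_{xy}\otimes\chi_{xy}\,d\mu\,d\mu$ has norm $1/\Lambda$. It is nonzero and its trace is at most $\operatorname{diam}\mathbb T$, so $0<\Lambda<\infty$. The analogue of (16) shows that its sampled versions converge to it as $l\to\infty$. Together with (15) and (16), this proves that $\sigma\|A\|\to1/\Lambda$ in distribution.

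**Step 6: the constants.** In this step, $o(1)$ refers to convergence in probability.

*Smoothed costs.* Here $X_{ij}=e^{(u_i+v_j-c^0_{ij})/\eta}$ and $w=X/\eta$. By Proposition 5 ii), $2\pi$ has the law of $(p,q)$. Hence $\sigma^2=(1+o(1))\frac12(\frac1m+\frac1n)$.

The matrix $w$ is entrywise within constant factors of a rank-one matrix. So $P(x,y)$ and $P^2(x,y)$ are within constant factors of $\pi(y)$ on the appropriate side. With probability tending to one, regularity holds for $U=\{y:2\pi(y)\ge\mu_0(y)\}$ and some $K=K(\kappa,\eta)$. This proves iii).

*Gaussian costs.* By shifting and scaling, take them to be standard. As $H(t)\to0$, we have $h(t)/H(t)\sim\sqrt{2\log(1/H(t))}$. Since $\max X_{ij}=O(L^3/n)$, entries with $X_{ij}\ge1/(nL^2)$ satisfy $w_{ij}=(1+o(1))\sqrt{2L}\,X_{ij}$. By monotonicity, the other entries contribute $o(\sqrt L)$ to each $W_x$.

Thus $W_i/\sqrt{2L}=(1+o(1))r_i+o(1)$ uniformly, and likewise for the targets. The constant is the same as for smoothed costs, which proves ii).

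*Uniform or exponential costs.* Take the standard versions. Since $\max X_{ij}\to0$, we have uniformly

$$X_{ij}=(1+o(1))(t_{ij})_+,\qquad w_{ij}=(1+o(1))\mathbf 1\{t_{ij}>0\}.$$

Define $\operatorname{row}(t)=\sum_j(t+v_j)_+$ and $\operatorname{col}(t)=\sum_i(u_i-t)_+$. Splitting each interval $[-v_j,u_i]$ at $t$ gives

$$\sum_i\min\{\operatorname{row}(u_i),\operatorname{row}(t)\}+\sum_j\min\{\operatorname{col}(-v_j),\operatorname{col}(t)\}=\sum_{ij}(t_{ij})_+.$$

By Proposition 5 ii), the numbers $\operatorname{row}(u_i)$ are, up to factors $1+o(1)$, a common multiple of independent exponentials. The same holds for $\operatorname{col}(-v_j)$. An exponential satisfies $\mathbb E\min\{\xi,z\}=\mathbb P(\xi\le z)$, and both functions are strictly monotone where they are positive. Dividing the identity by its right side and using the uniform law of large numbers gives

$$\frac{\#\{i:u_i\le t\}}m+\frac{\#\{j:-v_j\ge t\}}n=1+o(1)\qquad\text{uniformly in }t.$$

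Take $t$ to be the $i$th largest source potential. Then $W_i/n=1-i/m+o(1)$, so $\sum_I\pi(i)^2=(1+o(1))/(3m)$. The same argument for the targets proves i). ∎
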